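# The price of differential privacy in data-driven multi-agent discrete optimization: a square-root law

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven optimization; Multi-agent non-convex optimization; Chance constraints; Differential privacy; Sample complexity

## Abstract

We consider $m$ cooperating agents whose uncertain local constraints must hold jointly with probability $1-\varepsilon$. Each agent chooses among $K$ decisions and owns a confidential set of independent samples of the same uncertainty. The cost and the coupling constraints are arbitrary. Existing schemes use each dataset only for its owner's constraints, and in the worst case they need a number of samples per agent that is at least linear in $m$.

We show that the optimal number is of order $\varepsilon^{-1}\sqrt{mK\ln(m/\beta)/\rho}$ if the agents can evaluate each other's uncertain constraints, no party is trusted, and all communication is public and satisfies $\rho$-zero-concentrated differential privacy. The task is to produce, with confidence $1-\beta$, local sets that retain all robustly feasible decisions and whose every combination meets the chance constraint. The result holds up to absolute constants for $K\ge2$, $\varepsilon\le1/16$, $\beta\le1/8$, $\rho\le1$ and $m\rho\ge200K^3\ln(m/\beta)$, and up to a logarithmic factor without the last condition. Our protocol takes $O(\log\log m)$ rounds, while the lower bound allows any number of rounds. The protocol extends to continuous decisions under bounded additive uncertainty, with a polylogarithmic dependence on the precision.

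## 1. Introduction

This paper studies how much data a group of cooperating agents needs in order to operate safely under uncertainty when the data are confidential. The agents may be generators, storage units or vehicles. They share a cost and some resources, and each has local constraints that depend on a random environment known only through past observations. Discrete decisions make the problem non-convex, and scalable solvers return solutions that are feasible but not necessarily optimal (Camisa, Notarnicola, & Notarstefano, 2022; Falsone, Margellos, & Prandini, 2019). A useful guarantee must therefore cover every feasible solution.

Such a guarantee was obtained by Falsone, Molinari, and Prandini (2020) for a common dataset, and by Manieri, Falsone, and Prandini (2023) for private datasets. Up to logarithms, the total number of samples grows as $m$ in the first case and as $m^2$ in the second. The latter paper interprets the extra factor $m$ as the cost of privacy.

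The scenario approach (Campi & Garatti, 2008) has also been extended to private datasets, by Falsone, Margellos, Prandini, and Garatti (2020) and, with much sharper certificates, by Garatti et al. (2026). These certificates depend on the number of support scenarios, which can be proportional to $m$ when each agent has its own variables. In fact, no sharper analysis can remove the factor $m$ as long as each dataset is used only for its owner's constraints (Proposition 1 below). Keeping a dataset at its owner also gives no formal protection: the smallest $x$ satisfying $x\ge\delta$ for all observed $\delta$ is itself an observation.

This leaves open what privacy really costs when it is defined rigorously and the agents use the best protocol compatible with it. We answer the question for zero-concentrated differential privacy (Bun & Steinke, 2016). We keep the sampling model of Manieri et al. (2023), in which every agent samples the whole uncertainty vector. We depart from their setting in one important respect: the data are confidential, but the uncertain constraint maps are known to all agents. For $K$ decisions per agent, the contributions are as follows.

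1. We give a private protocol that certifies every feasible solution with $\tilde O(\varepsilon^{-1}\sqrt{mK/\rho})$ samples per agent when $\rho\le1$. It can also replace the chance constraint by one separable coupling constraint that is almost as permissive as the best union-bound allocation of the risk.
2. We prove that no private protocol with public communication does better, for small $\varepsilon$ and $\beta$. The bounds agree up to a logarithmic factor for all $m$ and $K\ge2$, and up to absolute constants once $m\rho\ge200K^3\ln(m/\beta)$. In the latter regime, order $\varepsilon^{-1}\sqrt{mK/\rho}$ samples are needed even to output a single safe decision.

Thus, for fixed $K$, $\beta$ and $\rho$, privacy multiplies the total amount of data by $\sqrt{m\ln m}$.

Several ingredients come from the privacy literature. A single count shared among $M$ mutually distrustful parties is known to incur an error of order $\sqrt M$ (Beimel, Nissim, & Omri, 2008; Chan, Shi, & Song, 2012). The difficulty here is that one sample may violate $mK$ constraints at once, so that adding noise to all the counts gains nothing over working alone.

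Our protocol removes frequently violated constraints over successive rounds. This idea is used by Kamath, Li, Singhal, and Ullman (2019) for product distributions and by Swanberg, Desfontaines, and Haney (2023) for set union; see Dick, Joseph, and Raman (2026) for missing-mass guarantees in the latter problem. What is new is a certificate that lies between the probability of a union and a slightly inflated union bound, holds under arbitrary dependence, and loses only a constant factor over the rounds.

The lower bounds build on the factorization of interactive protocols (Braverman, Garg, Ma, Nguyen, & Woodruff, 2016; Duchi & Rogers, 2019), on private testing inequalities (Acharya, Sun, & Zhang, 2021; Duchi, Jordan, & Wainwright, 2018), and on orthogonality arguments like those for locally private selection (Ullman, 2018). Our trust model is that of federated private estimation (Auddy, Peng, & Paul, 2026; Cai, Chakraborty, & Vuursteen, 2024). Private algorithms for constrained convex programs are studied, among others, by Han, Topcu, and Pappas (2017) and Chu and Zhang (2026).

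Section 2 sets up the problem. Section 3 presents the protocol and its guarantees, and Section 4 proves the lower bounds. Section 5 combines them and compares the result with the common and isolated dataset cases. Section 6 contains final remarks.

**Notation.** We write $[k]=\{1,\dots,k\}$. The symbols $D_\alpha$, $\mathrm{KL}$ and $\chi^2$ denote the Rényi, Kullback–Leibler and chi-square divergences, and $\mathrm{kl}(p\|q)$ is the KL divergence between two Bernoulli laws. Mutual information is denoted by $I$ and binary entropy by $H_2$, both in nats. The notation $\tilde O$ hides logarithmic factors.

## 2. Problem setting and private data-driven formulation

Agent $i\in[m]$ selects $x_i\in\mathbb X_i$ subject to a local constraint $x_i\in X_i(\delta)$, where $\delta\in\Delta$ has an unknown distribution $\mathbb P$. All events considered are assumed measurable. The individual and joint risks are

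$$V_i(x_i)=\mathbb P\{x_i\notin X_i(\delta)\},\qquad V(x)=\mathbb P\{\exists i:\ x_i\notin X_i(\delta)\}.$$

The problem of interest is

$$J^\star(\varepsilon)=\min_x\ \{J(x):\ v(x)\le0,\ V(x)\le\varepsilon\},\tag{1}$$

with value $+\infty$ if it is infeasible. The cost $J$ and the deterministic constraints $v$ are arbitrary.

**Assumption 1.** There are $M$ data holders. Holder $j$ owns a dataset $\mathcal D_j$ of $N$ scenarios, and all $MN$ scenarios are drawn independently from $\mathbb P$.

The main case is $M=m$, where the holders are the agents. The case $M=1$ describes a trusted curator.

**Assumption 2.** Each $\mathbb X_i$ has at most $K$ elements. Every holder can check whether $y\in X_i(\delta)$ for any $i$, any $y\in\mathbb X_i$ and any of its own scenarios $\delta$.

Assumption 2 is relaxed in Section 3.3. Our protocols do not use $J$ or $v$.

A *protocol* is a finite sequence of public messages. At each step, the past messages determine which holder speaks. The law of the new message depends on the past messages and on that holder's dataset. The outputs are functions of the transcript $\Pi$.

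**Definition 1.** A protocol is *$\rho$-private* if, for any two collections of datasets that differ in one scenario, the two transcript laws $\mu,\mu'$ satisfy $D_\alpha(\mu\|\mu')\le\rho\alpha$ for all $\alpha>1$.

This is $\rho$-zero-concentrated differential privacy of the entire transcript, so each holder is protected even if all the others collude. We use the following results of Bun and Steinke (2016).

- *Gaussian mechanism* (their Lemma 2.5). Adding $\mathcal N(0,\sigma^2I)$ to a vector that moves by at most $S$ in Euclidean norm when one scenario changes is $S^2/(2\sigma^2)$-private.
- *Composition* (their Lemma 2.3). Privacy parameters add under adaptive composition, and post-processing costs nothing.
- *Group privacy* (their Proposition 1.9). If $n$ scenarios are changed, then $D_\alpha\le n^2\rho\alpha$. In particular,

$$\mathrm{KL}\le\rho n^2,\qquad \chi^2\le e^{2\rho n^2}-1.\tag{2}$$

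Moreover, $\rho$-privacy is implied by pure $\sqrt{2\rho}$-differential privacy, and it implies $(\rho+2\sqrt{\rho\ln(1/\zeta)},\zeta)$-differential privacy for every $\zeta\in(0,1)$.

**Definition 2.** A protocol *screens at level $(\varepsilon,\beta)$* if it outputs sets $\hat X_i\subseteq\mathbb X_i$ such that, for every $\mathbb P$, with probability at least $1-\beta$:

- (S1) each $\hat X_i$ contains every $y$ with $V_i(y)=0$;
- (S2) every $x\in\hat X_1\times\dots\times\hat X_m$ satisfies $V(x)\le\varepsilon$.

After screening, the agents solve

$$\min_x\ \{J(x):\ v(x)\le0,\ x_i\in\hat X_i,\ i\in[m]\}.\tag{3}$$

By (S2), every feasible point of (3) is feasible for (1). By (S1), the optimal cost of (3) is no larger than that of the robust problem. Any solver can be used, for any number of iterations, without further loss of privacy.

The guarantee of Manieri et al. (2023) says that the sets $\bigcap_{\delta\in\mathcal D_i}X_i(\delta)$ have properties (S1) and (S2). For purely discrete decisions, their sample size is

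$$N\ge\frac{5m}{\varepsilon}\ln\frac{4mK}{\beta}.\tag{4}$$

We denote by $N^\star$ the least $N$ for which every system satisfying Assumption 2 admits a $\rho$-private protocol that screens at level $(\varepsilon,\beta)$.

## 3. Private probabilistic feasibility guarantees

We first certify unions of arbitrary events. We then apply the result to discrete decisions in Section 3.2 and to continuous decisions in Section 3.3.

### 3.1. Guarantees for unions of events

Let $B_1,\dots,B_L\subseteq\Delta$ be events known to all holders, and let $r\in[L]$. We want to bound the probability of the union of any $r$ of them. In the multi-agent problem, $L=mK$ and $r=m$.

The direct approach is to release all $L$ counts with Gaussian noise of standard deviation $\sqrt{L/(2\rho)}$ at each holder. For $M=m$, an accuracy of $\varepsilon/m$ then requires $N$ of order $m\sqrt{K/\rho}/\varepsilon$, which is again linear in $m$.

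The protocol below ignores every scenario that belongs to too many of the events still under examination. The resulting counts may badly underestimate the sum of the individual probabilities. However, the ignored scenarios form a single set of small mass, and a union has to pay for that set only once.

Fix $\xi,\beta\in(0,1)$, $\gamma\in(0,1]$ and $\rho>0$. Let

$$u_{-1}=1,\qquad u_t=2^{2^t+3t-1}\quad(t\ge0),$$

so that $u_0,u_1,u_2,u_3=1,16,512,65536$. Let $T$ be the least $t\ge0$ with $u_t\ge r$. Then $T\le\lceil\log_2\log_2(2r)\rceil$. Set $\kappa=\gamma/6$, $\eta=\xi/5$, $g_t=2^{-t}u_{t-1}$, and

$$W_t=\frac{Lu_t}{r},\qquad h_t=\frac{\eta g_t}{r},\qquad \sigma_t=g_t\sqrt{\frac{129L}{r\rho}}.$$

**Protocol 1.** Start with $A_T=[L]$. For $t=T,T-1,\dots,0$, perform the following steps.

1. Let $w_t(\delta)=|\{a\in A_t:\delta\in B_a\}|$. For each $a\in A_t$, holder $j$ publishes
$$|\{\delta\in\mathcal D_j:\ \delta\in B_a,\ w_t(\delta)\le W_t\}|+\mathcal N(0,\sigma_t^2).$$
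Scenarios are counted with multiplicity, and all noises are independent.
2. Let $Y_{t,a}$ be the sum of the $M$ published values, divided by $MN$.
3. Retire each $a\in A_t$ for which $Y_{t,a}>h_t$ or $t=0$, and assign it the value
$$\pi_a=\frac{Y_{t,a}+\kappa h_t+2\eta/r}{1-\kappa}.$$
The indices that are not retired form $A_{t-1}$.

With $\ell=\ln(6L(T+1)/\beta)$, define

$$\bar N(L,r,\xi,\gamma,\beta)=\frac1{\gamma\xi}\max\left\{482\sqrt{\frac{Lr\ell}{M\rho}},\ \frac{30\,r\ell}{M}\right\}.\tag{5}$$

**Theorem 1.** *Protocol 1 is $\rho$-private. Under Assumption 1, if $N\ge\bar N(L,r,\xi,\gamma,\beta)$, then with probability at least $1-\beta$,*

$$\mathbb P(B_{a_1}\cup\dots\cup B_{a_r})\le\pi_{a_1}+\dots+\pi_{a_r}\quad\text{for all }(a_1,\dots,a_r)\in[L]^r,\tag{6}$$

$$\pi_a\le(1+\gamma)\,\mathbb P(B_a)+\xi/r\quad\text{for all }a\in[L].\tag{7}$$

**Proof.** *Privacy.* In round $t$, the set $A_t$ is determined by earlier messages. Each scenario contributes a binary vector with at most $W_t$ ones to its holder's counts. Replacing the scenario moves the counts by at most $\sqrt{2W_t}$. The round therefore has privacy parameter

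$$\frac{W_t}{\sigma_t^2}=\frac{\rho}{129}\cdot\frac{u_t}{g_t^2}.$$

We have $u_0/g_0^2=1$, and $u_t/g_t^2=2^{7-t}$ for $t\ge1$. These numbers sum to at most $129$, so composition gives $\rho$-privacy.

*Concentration.* Let $\hat{\mathbb P}$ be the empirical distribution of all $MN$ scenarios, and let

$$q_{t,a}=\hat{\mathbb P}(B_a\cap\{w_t\le W_t\}).$$

We may draw the noises for all $L(T+1)$ pairs $(t,a)$ in advance. The noise in $Y_{t,a}$ has standard deviation $\sigma_t/(N\sqrt M)$. Since $30\sqrt{258}<482$, the first term in (5) makes this at most $\kappa h_t/\sqrt{2\ell}$. Hence, except with probability $2L(T+1)e^{-\ell}=\beta/3$,

$$|Y_{t,a}-q_{t,a}|\le\kappa h_t\quad\text{for all }t\text{ and all }a\in A_t.\tag{8}$$

Consider an event of probability $p$ whose frequency in $n$ trials is $\hat p$. By the Bernstein and Chernoff inequalities, each of the bounds

$$\hat p\le p+\sqrt{2pz/n}+\frac{2z}{3n},\qquad \hat p\ge p-\sqrt{2pz/n}$$

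fails with probability at most $e^{-z}$. Also, $\sqrt{2pz/n}\le\kappa p+z/(2\kappa n)$, and the second term in (5) gives $\ell/(\kappa MN)\le\eta/r$. Apply the first bound with $z=\ell$ to each $B_a$. Apply the second with $z=r\ell$ to each of the at most $L^r$ unions $B=B_{a_1}\cup\dots\cup B_{a_r}$. Except with probability $Le^{-\ell}+(Le^{-\ell})^r\le\beta/3$, we obtain

$$\hat{\mathbb P}(B_a)\le(1+\kappa)\mathbb P(B_a)+\frac\eta r,\qquad \hat{\mathbb P}(B)\ge(1-\kappa)\mathbb P(B)-\frac\eta2.\tag{9}$$

From now on, assume that (8) and (9) hold.

*The ignored scenarios.* Let $\Omega=\bigcup_{t=0}^T\{w_t>W_t\}$. Since $w_T\le L\le W_T$, every $\delta\in\Omega$ lies in one of the sets

$$\Omega_t=\{w_t\le W_t,\ w_{t-1}>W_{t-1}\},\qquad 1\le t\le T.$$

An index $a\in A_{t-1}$ was not retired in round $t$, so $q_{t,a}\le(1+\kappa)h_t$ by (8). Counting in two ways the pairs formed by a scenario with $w_t\le W_t$ and an index in $A_{t-1}$ whose event contains it, we get

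$$W_{t-1}\,\hat{\mathbb P}(\Omega_t)\le\sum_{a\in A_{t-1}}q_{t,a}\le(1+\kappa)Lh_t.$$

As $Lh_t/W_{t-1}=2^{-t}\eta$, summing over $t$ gives

$$\hat{\mathbb P}(\Omega)\le(1+\kappa)\eta.\tag{10}$$

*Proof of (6).* If $a$ is retired in round $t$, put $\tilde\pi_a=Y_{t,a}+\kappa h_t$. Then $\hat{\mathbb P}(B_a\setminus\Omega)\le q_{t,a}\le\tilde\pi_a$. For $B=B_{a_1}\cup\dots\cup B_{a_r}$, inequalities (9) and (10) yield

$$(1-\kappa)\mathbb P(B)\le\frac\eta2+(1+\kappa)\eta+\sum_{s=1}^r\tilde\pi_{a_s}\le2\eta+\sum_{s=1}^r\tilde\pi_{a_s}=(1-\kappa)\sum_{s=1}^r\pi_{a_s}.$$

*Proof of (7).* By (8), $\tilde\pi_a\le q_{t,a}+2\kappa h_t$. If $t\ge1$, the retirement rule gives $q_{t,a}\ge(1-\kappa)h_t$. If $t=0$, then $h_0=\eta/r$. In both cases,

$$\tilde\pi_a\le\frac{1+\kappa}{1-\kappa}\,\hat{\mathbb P}(B_a)+\frac{2\kappa\eta}{r}.$$

Using (9), we find

$$\pi_a\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\mathbb P(B_a)+\frac1{1-\kappa}\Big(\frac{1+\kappa}{1-\kappa}+2\kappa+2\Big)\frac\eta r.$$

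The first coefficient is convex in $\kappa$, equals $1$ at $\kappa=0$, and equals $1.96$ at $\kappa=1/6$. It is therefore at most $1+6\kappa=1+\gamma$. The coefficient of $\eta/r$ is at most $4.48<5$. This proves (7). □

The caps $W_t$ fall doubly exponentially as the rounds proceed. Both the privacy losses and the ignored masses are bounded by geometric series, which is why the number of rounds enters (5) only inside the logarithm.

### 3.2. Global feasibility and performance guarantees

Apply Protocol 1 to the events $B_{i,y}=\{\delta:y\notin X_i(\delta)\}$, with $r=m$ and $L=mK$, adding empty events if necessary. Denote its outputs by $\pi_i(y)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\beta\in(0,1)$.*

*(a) Take $\xi=\varepsilon/2$, $\gamma=1$ and $N\ge\bar N(mK,m,\varepsilon/2,1,\beta)$. With probability at least $1-\beta$, the sets*

$$\hat X_i=\{y\in\mathbb X_i:\pi_i(y)\le\varepsilon/m\}$$

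*satisfy (S2) and contain every $y$ with $V_i(y)\le\varepsilon/(4m)$. In particular, the protocol screens at level $(\varepsilon,\beta)$.*

*(b) Take $\gamma\in(0,1/2)$, $\xi=\gamma\varepsilon$ and $N\ge\bar N(mK,m,\gamma\varepsilon,\gamma,\beta)$. With probability at least $1-\beta$,*

$$\Big\{x:\sum_iV_i(x_i)\le(1-2\gamma)\varepsilon\Big\}\subseteq\Big\{x:\sum_i\pi_i(x_i)\le\varepsilon\Big\}\subseteq\{x:V(x)\le\varepsilon\}.\tag{11}$$

**Proof.** For every $x$, the joint violation event is $\bigcup_iB_{i,x_i}$. Theorem 1 therefore gives

$$V(x)\le\sum_i\pi_i(x_i),\qquad \pi_i(y)\le(1+\gamma)V_i(y)+\xi/m,$$

simultaneously for all $x$, $i$ and $y$. Part (a) follows by substitution. Part (b) follows from $(1+\gamma)(1-2\gamma)+\gamma\le1$. □

For $M=m$, part (a) requires

$$N\ge\frac1\varepsilon\max\Big\{964\sqrt{mK\ell/\rho},\ 60\,\ell\Big\},\qquad \ell=\ln\frac{6mK(T+1)}\beta.\tag{12}$$

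Part (b) lets the agents treat risk as one more shared resource, as Ono and Williams (2010) do for a known distribution. They solve

$$\hat J=\min_x\Big\{J(x):\ v(x)\le0,\ \sum_i\pi_i(x_i)\le\varepsilon\Big\},$$

in which the new constraint is separable across the agents.

If the agents' violation events are independent for every $x$, then $\sum_iV_i(x_i)\le-\ln(1-V(x))$. In that case, (11) gives

$$J^\star(\varepsilon)\le\hat J\le J^\star\big(1-e^{-(1-2\gamma)\varepsilon}\big).$$

For small $\gamma$ and $\varepsilon$, the private program thus solves (1) up to a small relative change in the risk level.

### 3.3. Continuous decision variables

If $\mathbb X_i$ is infinite, one can partition it into $K$ cells and apply Theorem 1 to the events $\{\delta:C\not\subseteq X_i(\delta)\}$, where $C$ is a cell. The feasibility statements of Theorem 2 are unchanged. In the performance statements, $V_i(y)$ is replaced by the probability that the cell of $y$ is not entirely feasible. Some discretization is to be expected, since even thresholds on an infinite domain cannot be properly learned under differential privacy (Bun, Nissim, Stemmer, & Vadhan, 2015).

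The number of cells is exponential in the local dimension. This can be avoided when the uncertainty is additive, a structure studied without privacy by Gallo, Zoggia, Falsone, Prandini, and Garatti (2026). Let

$$X_i(\delta)=\{x_i\in\mathbb X_i:\ f_{i,s}(x_i)\le d_{i,s}(\delta),\ s\in[k_c]\},\tag{13}$$

where $\mathbb X_i$ and $f_{i,s}$ are arbitrary and, after scaling, $d_{i,s}(\delta)\in[0,1)$.

**Corollary 1.** *Let Assumption 1 hold, let the constraints have the form (13), and suppose that every holder can evaluate the maps $d_{i,s}$. Fix $\varepsilon,\beta\in(0,1)$ and an integer $n_b\ge1$, and put $L=mk_c$. If*

$$N\ge n_b\big\lceil\bar N(L,L,\varepsilon/(2n_b),1,\beta/n_b)\big\rceil,$$

*then there is a $\rho$-private protocol whose outputs $\hat d_{i,s}$ satisfy, with probability at least $1-\beta$,*

$$\mathbb P\{\exists(i,s):d_{i,s}(\delta)<\hat d_{i,s}\}\le\varepsilon,\qquad \mathbb P\{d_{i,s}(\delta)<\hat d_{i,s}+2^{-n_b}\}>\frac{\varepsilon}{4n_bL}\quad\text{for all }(i,s).$$

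**Proof.** Split each dataset into $n_b$ blocks of equal size. Perform $n_b$ bisection steps for all $L$ inequalities in parallel, starting from $[0,1]$ and using a fresh block at each step.

At each step, apply Protocol 1 with $r=L$ to the events $\{d_{i,s}(\delta)<c_{i,s}\}$, where $c_{i,s}$ is the current midpoint. If the output for $(i,s)$ is at most $\varepsilon/(n_bL)$, accept the midpoint and make it the new lower endpoint. Otherwise, make it the new upper endpoint. Let $\hat d_{i,s}$ be the final lower endpoint. Each scenario is used in one step only, so the protocol is $\rho$-private.

Theorem 1 applies to each step conditionally on the past. Hence (6) and (7) hold at all steps with probability at least $1-\beta$. By (6), with indices repeated if necessary, the events accepted in one step have a union of probability at most $\varepsilon/n_b$. By (7), each rejected event has probability greater than $\varepsilon/(4n_bL)$. Each $\hat d_{i,s}$ is either $0$ or an accepted midpoint, and each $\hat d_{i,s}+2^{-n_b}$ is either $1$ or a rejected midpoint. Both claims follow. □

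Consequently, every $x$ with $f_{i,s}(x_i)\le\hat d_{i,s}$ for all $(i,s)$ has risk at most $\varepsilon$. These inequalities hold for every decision that satisfies (13) almost surely with margin $2^{-n_b}$. For $M=m$ and $\rho\le1$, the sample size is $\tilde O(n_b^2k_c\sqrt{m/\rho}/\varepsilon)$. It does not depend on the number of continuous or integer variables, and neither $\mathbb X_i$ nor $f_{i,s}$ has to be disclosed.

## 4. Lower bounds

### 4.1. Information carried by a private transcript

In this section, $\Delta$ is finite. We write $\Pi_P$ for the law of the transcript of a $\rho$-private protocol when all scenarios are drawn from $P$. The first lemma reduces the analysis of an interactive protocol to that of a single holder.

**Lemma 1.** *Let $\mathcal M_j$ be the random map from $\mathcal D_j$ to the transcript obtained when all other datasets are drawn from $P$. Then $\mathcal M_j$ satisfies (2) and, for every distribution $Q$,*

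$$\mathrm{KL}(\Pi_P\|\Pi_Q)=\sum_{j=1}^M\mathrm{KL}\big(\mathcal M_j(P^N)\,\|\,\mathcal M_j(Q^N)\big).$$

**Proof.** The first claim follows from the joint convexity of $\mathrm{KL}$ and $\chi^2$.

There are finitely many datasets, so the law of each message has a density with respect to its average over the speaker's possible datasets. Grouping these densities by speaker, the transcript has density $\prod_j\phi_j(\tau|\mathcal D_j)$ with respect to a fixed measure. Let $\phi_j^P$ and $\phi_j^Q$ be the averages of $\phi_j$ under $P^N$ and $Q^N$.

The laws $\Pi_P$, $\Pi_Q$ and $\mathcal M_j(Q^N)$ then have densities $\prod_l\phi_l^P$, $\prod_l\phi_l^Q$ and $\phi_j^Q\prod_{l\ne j}\phi_l^P$, respectively, and $\mathcal M_j(P^N)=\Pi_P$. Both sides of the identity thus equal $\sum_j\mathbb E_{\Pi_P}\ln(\phi_j^P/\phi_j^Q)$. Each term is finite by (2). □

**Lemma 2.** *Let $\rho\le1$. Fix a distribution $R$ and a weight $\omega\in(0,1]$, and put $\lambda=N\omega$. For a distribution $U$, write $\Pi[U]=\Pi_{(1-\omega)R+\omega U}$.*

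*(a) For all $U,U'$, we have $\mathrm{KL}(\Pi[U]\,\|\,\Pi[U'])\le54M\rho\lambda^2$.*

*(b) Suppose that $\Delta$ contains a copy of $\{0,1\}^k$. Let $U_0$ be uniform on it, and let $U_y$, $y\in[k]$, be uniform on the vectors whose $y$th bit is zero. If $\lambda\le1/(100k)$, then*

$$\sum_{y=1}^k\mathrm{KL}(\Pi[U_0]\,\|\,\Pi[U_y])\le14M\rho\lambda^2.$$

**Proof.** By Lemma 1, it suffices to prove the bounds without the factor $M$ for a single map $\mathcal M$ satisfying (2). In (b), this map is the same for every $y$, because it is built from the first argument of the divergence.

Generate the dataset by marking each position independently with probability $\omega$. Draw the marked entries from $U$ and the others from $R$. Let $p_n$ be the probability of $n$ marks, and let $\nu_{n,U}$ be the output density given $n$ marks. The density $\nu_0$ does not depend on $U$. Write $\|f\|^2=\int f^2/\nu_0$.

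Coupling the unmarked entries and using (2) and convexity, we have

$$\mathrm{KL}(\nu_{n,U}\|\nu_{n,U'})\le\rho n^2,\qquad \|\nu_{n,U}-\nu_0\|^2\le e^{2\rho n^2}-1.\tag{14}$$

The second bound also holds when the values of the marked entries are fixed. For $\rho\le1$, its right-hand side is at most $6.39\rho$ if $n=1$, and at most $2980\rho$ if $n=2$.

Fix $n_0\ge0$, and set $F=\sum_{n\le n_0}p_n\nu_{n,U}$ and $G=\sum_{n\le n_0}p_n\nu_{n,U'}$. These functions have equal integrals, and $G\ge p_0\nu_0$. Hence $\int F\ln(F/G)\le\int(F-G)^2/G\le\|F-G\|^2/p_0$. By the log-sum inequality, the divergence between the two output laws is at most

$$\frac1{p_0}\Big\|\sum_{n=1}^{n_0}p_n(\nu_{n,U}-\nu_{n,U'})\Big\|^2+\rho\sum_{n>n_0}p_nn^2,\tag{15}$$

where the first term is absent if $n_0=0$. We also use $p_0\ge1-\lambda$, $p_n\le\lambda^n/n!$, and the fact that the $s$th factorial moment of the number of marks is at most $\lambda^s$.

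(a) If $\lambda\ge1/2$, take $n_0=0$. Then (15) is at most $\rho(\lambda+\lambda^2)\le3\rho\lambda^2$. If $\lambda<1/2$, take $n_0=1$. By (14) and the triangle inequality, the first term is at most $2\lambda^2\cdot4\cdot6.39\rho<52\rho\lambda^2$. The second term is at most $2\rho\lambda^2$, since $n^2\le2n(n-1)$ for $n\ge2$.

(b) Take $n_0=2$. For $n\in\{1,2\}$, let $f_{\mathbf b}$ be the output density when there are $n$ marks and the marked entries are $\mathbf b=(b^1,\dots,b^n)$. Let $Z_y(\mathbf b)=2^n$ if all these vectors have $y$th bit zero, and $Z_y(\mathbf b)=0$ otherwise.

For uniform $\mathbf b$, the variables $Z_y-1$, $y\in[k]$, are independent and centered, with variance $2^n-1$. Moreover,

$$\nu_{n,U_y}-\nu_{n,U_0}=\mathbb E_{\mathbf b}[(Z_y-1)(f_{\mathbf b}-\nu_0)].$$

Apply Bessel's inequality at each transcript, divide by $\nu_0$ and integrate. This gives

$$\sum_y\|\nu_{n,U_y}-\nu_{n,U_0}\|^2\le(2^n-1)\,\mathbb E_{\mathbf b}\|f_{\mathbf b}-\nu_0\|^2\le(2^n-1)(e^{2\rho n^2}-1).$$

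The first terms of (15), summed over $y$, are therefore at most

$$\frac2{0.99}\Big(6.39\,\rho\lambda^2+\frac{\lambda^4}4\cdot3\cdot2980\,\rho\Big)\le13.4\,\rho\lambda^2.$$

For $n\ge3$ we have $n^2\le\frac32n(n-1)(n-2)$. The second terms thus sum to at most $\frac32k\rho\lambda^3\le0.015\,\rho\lambda^2$. □

### 4.2. Necessary sample sizes

**Theorem 3.** *Let Assumption 1 hold, with $K\ge2$, $\varepsilon\le1/16$, $\beta\le1/8$ and $\rho\le1$. There is a system in which each agent has $K$ admissible binary vectors and one uncertain linear inequality, such that every $\rho$-private protocol that screens at level $(\varepsilon,\beta)$ satisfies*

$$N\ge\frac m{500\,\varepsilon}\sqrt{\frac K{M\rho}}\tag{16}$$

*and*

$$N\ge\frac m{16\,\varepsilon}\min\left\{\frac1{100K},\ \sqrt{\frac{K\ln(m/(8\beta))}{56M\rho}}\right\}.\tag{17}$$

*There is also a system of the same kind with the following property. Suppose that a $\rho$-private protocol outputs a single decision, which has risk at most $\varepsilon$ with probability at least $1-\beta$ whenever a decision of zero risk exists. Then*

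$$N\ge\frac m{16\,\varepsilon}\min\left\{\frac1{100K},\ \sqrt{\frac K{98M\rho}}\right\}.\tag{18}$$

**Proof.** *The system.* Let $k=K-1$. Each agent chooses the zero vector or a coordinate vector of $\{0,1\}^k$, and we label these options $0,1,\dots,k$. A scenario is either blank or a pair $(i,b)\in[m]\times\{0,1\}^k$. A blank scenario imposes no constraint. The scenario $(i,b)$ imposes $b^\top x_i\le0$ on agent $i$ and nothing on the other agents.

Put $\omega=16\varepsilon/m$ and $\lambda=N\omega$. For $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_i\subseteq[k]$, define $P_\theta$ as follows. Each agent is selected with probability $\omega$, and the scenario is blank with the remaining probability $1-16\varepsilon$. If agent $i$ is selected, the bits of $b$ indexed by $\theta_i$ are zero, and the other bits are independent and fair. Then

$$V(x)=\frac{8\varepsilon}m\,\big|\{i:x_i\notin\theta_i\cup\{0\}\}\big|.\tag{19}$$

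If (S1) and (S2) hold, then $\hat X_i\supseteq\theta_i\cup\{0\}$ for every $i$. By (19), equality holds for all but at most $m/8$ agents.

Write $\theta_{-i}$ for the components of $\theta$ other than the $i$th. When $\theta_{-i}$ is fixed, $P_\theta$ has the form $(1-\omega)R+\omega U$, where only $U$ depends on $\theta_i$. In the notation of Lemma 2(b), $\theta_i=\emptyset$ corresponds to $U_0$, and $\theta_i=\{y\}$ corresponds to $U_y$.

*Proof of (16).* Draw the $\theta_i$ independently and uniformly among the subsets of $[k]$. The estimate $\hat X_i\setminus\{0\}$ of $\theta_i$ has an error probability whose average over $i$ is at most $1/8+\beta\le1/4$. Fano's inequality and concavity give

$$\frac1m\sum_iI(\theta_i;\Pi)\ge k\ln2-H_2(1/4)-\frac14\ln(2^k-1)\ge\frac k8.$$

For the last step, the middle expression exceeds $0.13$ when $k=1$, and it is at least $0.519k-0.563$ when $k\ge2$.

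By independence, convexity and Lemma 2(a),

$$I(\theta_i;\Pi)\le I(\theta_i;\Pi\mid\theta_{-i})\le54M\rho\lambda^2.$$

Since $k\ge K/2$, we obtain $\lambda^2\ge K/(864M\rho)$, which implies (16).

*Proof of (17).* We may assume $\lambda\le1/(100K)$, since otherwise (17) already holds. Draw the $\theta_i$ independently, equal to $\emptyset$ with probability $1/2$ and to each singleton with probability $1/(2k)$. Define

$$E_i=\{\hat X_i=\{0\}\ \text{ and }\ \theta_l\subseteq\hat X_l\text{ for all }l\ne i\}.$$

This event depends only on $(\theta_{-i},\Pi)$. Let

$$\bar p=\frac1m\sum_i\Pr(E_i\mid\theta_i=\emptyset),\qquad \bar q=\frac1{mk}\sum_{i,y}\Pr(E_i\mid\theta_i=\{y\}).$$

When screening succeeds, $E_i$ holds for all but at most $m/8$ of the agents with $\theta_i=\emptyset$. Taking expectations gives $m\bar p/2\ge m/2-m/8-\beta m$, so $\bar p\ge1/2$.

On $E_i\cap\{\theta_i=\{y\}\}$, agent $i$ is the only agent for which $\theta_i\not\subseteq\hat X_i$. These $mk$ events are therefore pairwise disjoint, and (S1) fails on each of them. Their total probability is $m\bar q/2$, so $\bar q\le2\beta/m$.

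Compare the laws of $(\theta_{-i},\Pi)$ given $\theta_i=\emptyset$ and given $\theta_i=\{y\}$. By Lemma 2(b), their KL divergence, averaged over $i$ and $y$, is at most $14M\rho\lambda^2/k$. Data processing and joint convexity yield

$$\frac{14M\rho\lambda^2}k\ge\mathrm{kl}(\bar p\|\bar q)\ge\bar p\ln\frac1{\bar q}-\ln2\ge\frac12\ln\frac m{8\beta}.$$

Using $k\ge K/2$ gives (17).

*Proof of (18).* Remove option $0$, take $k=K$, and again assume $\lambda\le1/(100K)$. Let the $\theta_i$ be independent uniform singletons, so that a decision of zero risk exists. By (19), the output satisfies

$$\frac1{mK}\sum_{i,y}\Pr(x_i=y\mid\theta_i=\{y\})\ge1-\frac18-\beta\ge\frac34.$$

If $\theta_i$ is replaced by $\emptyset$ in each term, the average becomes at most $1/K\le1/2$. Lemma 2(b), data processing and convexity now give

$$14M\rho\lambda^2/K\ge\mathrm{kl}(1/2\,\|\,3/4)>1/7,$$

which is (18). □

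## 5. Comparison with the common and isolated dataset cases

Under the hypotheses of Theorem 3, the bound (16) and Theorem 2(a) determine $N^\star$ up to a factor $O(\ell)$ for all $m$, $M$ and $K$. For large populations, this factor disappears.

**Corollary 2 (square-root law).** *Let $M=m$, $K\ge2$, $\varepsilon\le1/16$, $\beta\le1/8$, $\rho\le1$ and $m\rho\ge200K^3\ln(m/\beta)$. Then*

$$\frac1{170\,\varepsilon}\sqrt{\frac{mK\ln(m/\beta)}\rho}\ \le\ N^\star\ \le\ \frac{1400}\varepsilon\sqrt{\frac{mK\ln(m/\beta)}\rho}.$$

**Proof.** The condition on $m$ makes the second term in the minimum in (17) the smaller one. It also gives $m/\beta\ge64$, so that $\ln(m/(8\beta))\ge\frac12\ln(m/\beta)$. The lower bound follows because $16\sqrt{112}<170$.

The same condition implies $6K(T+1)\le m$, and hence $\ell\le2\ln(m/\beta)\le m$. The first term in (12) is then the larger one. The upper bound follows because $964\sqrt2<1364$, which leaves room for rounding $N$ up to an integer. □

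To compare this with earlier schemes, we record an elementary bound that does not involve privacy.

**Proposition 1.** *Let $\varepsilon\le1/16$ and $\beta\le1/8$, and consider the first system in the proof of Theorem 3 with $K=2$. Suppose that a scheme screens at level $(\varepsilon,\beta)$, and that each $\hat X_i$ is a possibly randomized function of $n$ independent scenarios, which may or may not be shared among the agents. Then $n\ge m/(13\varepsilon)$.*

**Proof.** If all $\theta_i$ are empty, some agent $i$ retains option $1$ with probability at most $1/8+\beta\le1/4$. If only $\theta_i$ is changed to $\{1\}$, that agent must retain the option with probability at least $7/8$. The two scenario distributions are at total variation distance $8\varepsilon/m$. Hence $8\varepsilon n/m\ge5/8$. □

In this system, with cost $-\sum_ix_i$ and no coupling, the riskiest feasible point of (3) is its optimizer. The linear growth in (4) is therefore inherent in using each dataset in isolation, even if only the optimal solution is to be certified.

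In the other direction, a union bound over the $K^m$ joint decisions shows that a common dataset of $(m\ln K+\ln(1/\beta))/\varepsilon$ scenarios suffices. For fixed $K$, $\beta$ and $\rho$ in the ranges of Theorem 3, the total amount of data thus behaves as follows when $m$ grows.

| Use of the data | Formal privacy | Total number of scenarios |
|---|---|---|
| Common dataset | None | $\Theta(m/\varepsilon)$ |
| Trusted curator ($M=1$) | Against all but the curator | $\Omega(m/\varepsilon)$ and $O(m\ln m/\varepsilon)$ |
| Best protocol without trust ($M=m$) | Against all other agents | $\Theta(m^{3/2}\sqrt{\ln m}/\varepsilon)$ |
| Isolated datasets | None | $\Omega(m^2/\varepsilon)$ and $O(m^2\ln m/\varepsilon)$ |

The advantage over isolated datasets concerns large systems. We have not optimized the constants: for $K=2$, $\rho=1$ and $\beta=10^{-6}$, the bound (12) falls below (4) between $m=3000$ and $m=4000$. The crossover occurs later for larger $K$, because (12) grows as $\sqrt K$ while (4) grows as $\ln K$. By (16), every $\rho$-private screening protocol pays this factor $\sqrt K$ in the worst case.

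## 6. Conclusions

We have determined, up to absolute constants, how much data a large population of agents with finite decision sets needs in order to certify joint feasibility under zero-concentrated differential privacy. When the agents sample the same uncertainty and can evaluate each other's uncertain constraints, the optimal sample size per agent grows as $\sqrt{m\ln m}$. For large $m$, cooperation through noisy public messages therefore gives a formal privacy guarantee while using fewer samples than keeping the datasets isolated. The resulting deterministic program can be passed to any centralized or decentralized solver.

The protocol does not apply when each agent records only its own component of the uncertainty. The lower bounds cover pure and zero-concentrated privacy with public communication, but not approximate differential privacy or cryptographic protocols. It also remains open whether a single near-optimal solution can be found at the square-root rate, with polynomial dependence on the number of continuous variables, when the constraint matrices themselves are uncertain.

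## References

Acharya, J., Sun, Z., & Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. In *Algorithmic Learning Theory*.

Auddy, A., Peng, X., & Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Beimel, A., Nissim, K., & Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., & Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*.

Bun, M., Nissim, K., Stemmer, U., & Vadhan, S. (2015). Differentially private release and learning of threshold functions. In *IEEE Symposium on Foundations of Computer Science*.

Bun, M., & Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*. Numbering follows arXiv:1605.02065.

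Cai, T. T., Chakraborty, A., & Vuursteen, L. (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv preprint.

Camisa, A., Notarnicola, I., & Notarstefano, G. (2022). Distributed primal decomposition for large-scale MILPs. *IEEE Transactions on Automatic Control*, 67(1), 413–420.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Chan, T.-H. H., Shi, E., & Song, D. (2012). Optimal lower bound for differentially private multi-party aggregation. In *European Symposium on Algorithms*.

Chu, D., & Zhang, R. (2026). Row-private symmetric cone programming: Scale-efficient algorithm and lower bound. arXiv:2611.40177.

Dick, T., Joseph, M., & Raman, V. (2026). Missing mass for differentially private domain discovery. arXiv:2603.14016.

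Duchi, J. C., Jordan, M. I., & Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 182–201.

Duchi, J., & Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. In *Conference on Learning Theory*.

Falsone, A., Margellos, K., & Prandini, M. (2019). A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees. *Automatica*, 103, 141–150.

Falsone, A., Margellos, K., Prandini, M., & Garatti, S. (2020). A scenario-based approach to multi-agent optimization with distributed information. *IFAC-PapersOnLine*, 53(2), 20–25.

Falsone, A., Molinari, F., & Prandini, M. (2020). Uncertain multi-agent MILPs: A data-driven decentralized solution with probabilistic feasibility guarantees. *Proceedings of Machine Learning Research*, 120, 1000–1009.

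Gallo, A. J., Zoggia, M., Falsone, A., Prandini, M., & Garatti, S. (2026). Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints. arXiv:2602.21090.

Garatti, S., Falsone, A., Manieri, L., Carè, A., Campi, M. C., & Prandini, M. (2026). Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.

Han, S., Topcu, U., & Pappas, G. J. (2017). Differentially private distributed constrained optimization. *IEEE Transactions on Automatic Control*, 62(1), 50–64.

Kamath, G., Li, J., Singhal, V., & Ullman, J. (2019). Privately learning high-dimensional distributions. In *Conference on Learning Theory*.

Manieri, L., Falsone, A., & Prandini, M. (2023). Probabilistic feasibility in data-driven multi-agent non-convex optimization. *Annual Reviews in Control*, 56, 100925.

Ono, M., & Williams, B. C. (2010). Decentralized chance-constrained finite-horizon optimal control for multi-agent systems. In *IEEE Conference on Decision and Control*.

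Swanberg, M., Desfontaines, D., & Haney, S. (2023). DP-SIPS: A simpler, more scalable mechanism for differentially private partition selection. arXiv:2301.01998.

Ullman, J. (2018). Tight lower bounds for locally differentially private selection. arXiv:1802.02638.
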